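\documentclass[10pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rr}{r}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\titleformat{\section}[runin]
  {\normalfont\large\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}[runin]
  {\normalfont\normalsize\bfseries}{\thesubsection}{1em}{}

\begin{document}

\title{\bf Regularity radius: A short proof that finiteness is decidable in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\paragraph{Abstract:}
The regularity radius $\rr(A,\Delta)$ measures how far a real square matrix $A$ is from singularity when its entries are perturbed with nonnegative weights $\Delta$. Its computation is NP-hard, yet Hartman and Hlad\'{\i}k proved that, for rational data, polynomial time suffices to decide whether it is infinite. This also follows from Rump's bounds on the radius. This note gives a short direct proof. For nonsingular $A$, consider the digraph of $\Delta|A^{-1}|$. If it has no cycle, every admissible perturbation multiplies $A$ by a matrix that is unit triangular up to a reordering of indices. If it has a cycle, a shortest one yields a singular perturbation and its null vector explicitly. The same argument gives the known sharp bound $\binom n2$ on the number of nonzero weights when the radius is infinite. It also shows that the singular perturbation found changes as few entries as possible.

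\paragraph{AMS} 15A60, 65G40, 05C50.
}

\section{Introduction}

When some entries of a matrix are known only approximately, it is natural to ask how large the errors may be before the matrix can become singular. Let $A\in\R^{n\times n}$, and let $\Delta\in\R^{n\times n}$ be a nonnegative matrix of weights. The \emph{regularity radius} is
\begin{equation}\label{eq:def}
\rr(A,\Delta)=\min\{\delta\geq0\mid [A-\delta\Delta,A+\delta\Delta]\text{ contains a singular matrix}\},
\end{equation}
where $\min\emptyset=\infty$. Intervals, inequalities and absolute values are understood entrywise, $e$ is the vector of ones, and $\rho$ is the spectral radius.

Poljak and Rohn~\cite{PolRoh} proved that computing the radius is NP-hard, so much of the literature concerns estimates. For nonsingular $A$, the principal ones have the form
\begin{equation}\label{eq:rump}
\frac{1}{\rho(|A^{-1}|\Delta)}\leq\rr(A,\Delta)\leq\frac{\gamma(n)}{\rho(|A^{-1}|\Delta)},
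\end{equation}
with $1/0=\infty$. The lower bound is classical, and the difficulty lies in the upper one. Rump obtained it with $\gamma(n)=2.4\,n^{1.7}$ in~\cite{Rum97}, and with $\gamma(n)=(3+2\sqrt2)n$ in~\cite{Rum99}. Recently, Zhang~\cite[Corollary~4.2]{Zha} reached $\gamma(n)=n$ by means of Ball's plank theorem.

If some weights are zero, the radius can be infinite. Hartman and Hlad\'{\i}k~\cite[Theorem~3.2]{HarHla} showed that this case can be recognized in polynomial time. They also showed that it allows at most $\binom n2$ nonzero weights. The same case appears in matrix completion: Brualdi, Huang and Zhan~\cite{BHZ} characterized the partial matrices having only nonsingular completions and determined their maximum number of free entries.

The purpose of this note is a simpler proof of the theorem of Hartman and Hlad\'{\i}k. The criterion we use is due to Rump: by~\eqref{eq:rump}, a nonsingular $A$ has infinite radius exactly when $\rho(|A^{-1}|\Delta)=0$, which means that the digraph of $\Delta|A^{-1}|$ is acyclic. Cycles are also a basic tool in his work. Passing to a shortest cycle is likewise a familiar device, used for matrices whose principal minors all vanish; see~\cite[Section~3.2]{Yan} for a recent instance. Here we use it to prove the criterion from the definition, through a single observation: \emph{the columns of $A^{-1}$ indexed by a shortest cycle add up to a null vector of a suitably perturbed matrix.}

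\subsection{Structure of the paper}
Section~\ref{s:fin} contains the theorem and its complete proof. Section~\ref{s:num} draws three consequences on the position and number of perturbed entries. Section~\ref{s:cmp} compares the argument with earlier ones.

\section{Finiteness of the radius}\label{s:fin}

Call $E\in\R^{n\times n}$ \emph{admissible} if $E_{ij}=0$ whenever $\Delta_{ij}=0$. This is the same as $|E|\leq\delta\Delta$ for some $\delta\geq0$. Hence $\rr(A,\Delta)=\infty$ means that $A-E$ is nonsingular for every admissible $E$.

For nonsingular $A$, write $B:=A^{-1}$ and let $G$ be the digraph of $\Delta|B|$. Its vertices are $1,\dots,n$, and its arcs are given by
\[
i\to k\quad\Longleftrightarrow\quad\Delta_{ij}B_{jk}\neq0\ \text{ for some } j.
\]
Cycles are directed, and a loop counts as a cycle of length one. The following example shows the construction on a small scale.

\begin{example}
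Let
\[
A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\Delta=\begin{pmatrix}0&1\\0&1\end{pmatrix}.
\]
Then $B=\frac12A$, and $G$ has all four possible arcs. The loop at $1$ selects the first column of $B$, namely $x=(\frac12,\frac12)^T$. Subtracting $1/x_2=2$ from $A_{12}$ produces a matrix with null vector $x$. The longer cycle $1\to2\to1$ would not serve: the two columns of $B$ add up to $(1,0)^T$, so they cancel in the only coordinate on which a perturbation can act.
\end{example}

On a shortest cycle such cancellation cannot occur, and this is all that the proof needs.

\begin{theorem}\label{thm:fin}
Let $A,\Delta\in\R^{n\times n}$ with $\Delta\geq0$. Then $\rr(A,\Delta)=\infty$ if and only if $A$ is nonsingular and $G$ has no cycle. For rational $A$ and $\Delta$, this can be decided in polynomial time, with $O(n^3)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
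A singular $A$ has radius $0$, so let $A$ be nonsingular.

``$\Leftarrow$''
Since $G$ has no cycle, its vertices can be ordered so that all arcs point forward. For admissible $E$, the entry $(EB)_{ik}=\sum_jE_{ij}B_{jk}$ vanishes unless $i\to k$. Thus $EB$ is strictly upper triangular in this ordering, and $A-E=(I_n-EB)A$ is nonsingular.

``$\Rightarrow$''
Suppose $G$ has a cycle. Let $S$ be the vertex set of a shortest one, and add up the corresponding columns of $B$:
\[
x:=\sum_{\ell\in S}B_{*\ell},\qquad\text{so that}\qquad
(Ax)_i=\begin{cases}1,&i\in S,\\0,&i\notin S.\end{cases}
\]
For each $i\in S$, take its successor $k$ on the cycle and one index $j$ with $\Delta_{ij}B_{jk}\neq0$. Then $B_{j\ell}=0$ for all $\ell\in S\setminus\{k\}$, since otherwise $i\to\ell$ would be an arc closing a shorter cycle. Hence $x_j=B_{jk}\neq0$, and we put $E_{ij}:=1/x_j$. Let all other entries of $E$ be zero. Then $E$ is admissible, $Ex=Ax$ and $x\neq0$. So $A-E$ is singular and $\rr(A,\Delta)<\infty$.

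It remains to count the work. On a rational matrix, Gaussian elimination detects singularity or returns the inverse in $O(n^3)$ operations on numbers of polynomial size~\cite[Section~3.3]{Sch}. Building $G$ takes $O(n^3)$ tests for zero, and depth-first search decides in $O(n^2)$ steps whether it has a cycle.
\end{proof}

\section{Position and number of perturbed entries}\label{s:num}

Hartman and Hlad\'{\i}k accompany their theorem by two propositions~\cite[Propositions~3.3 and~3.4]{HarHla}, the first of which they attribute to Rohn. Both can be read off from $G$.

\begin{proposition}[Rohn]
The radius $\rr(A,\Delta)$ is finite whenever $\Delta e>0$ or $\Delta^Te>0$.
\end{proposition}

\begin{proof}
If the radius is infinite, then $G$ is acyclic, so some vertex $i$ has no outgoing arc. As $B$ has no zero row, the $i$th row of $\Delta$ is zero. Since $\rr(A^T,\Delta^T)=\rr(A,\Delta)$, some column of $\Delta$ is zero as well.
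\end{proof}

The second one becomes a dimension count.

\begin{proposition}[\cite{BHZ,HarHla}]
If $\rr(A,\Delta)=\infty$, then $\Delta$ has at most $\binom n2$ nonzero entries. This bound is attained for every $n$.
\end{proposition}

\begin{proof}
The number of nonzero entries of $\Delta$ is the dimension of the space of admissible matrices. By the proof of Theorem~\ref{thm:fin}, the injective linear map $E\mapsto EB$ sends this space into the matrices that are strictly upper triangular in one fixed ordering. These form a space of dimension $\binom n2$.

For equality take, as in~\cite{HarHla}, $A=I_n$ and $\Delta_{ij}>0$ exactly for $i<j$. Then all arcs of $G$ point forward.
\end{proof}

When the radius is finite, the perturbation constructed above is a sparsest one.

\begin{proposition}
Let $A$ be nonsingular and $\rr(A,\Delta)<\infty$. The least number of nonzero entries of an admissible $E$ with $A-E$ singular equals the length of a shortest cycle of $G$.
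\end{proposition}

\begin{proof}
The matrix $E$ built in the proof of Theorem~\ref{thm:fin} has exactly this many nonzero entries. Conversely, let $E$ be admissible with $A-E=(I_n-EB)A$ singular. The digraph of $EB$ is a subgraph of $G$. It contains a cycle, since otherwise $EB$ would be strictly triangular in some ordering. Each vertex of this cycle indexes a nonzero row of $EB$, and hence of $E$.
\end{proof}

\section{Comparison with earlier proofs}\label{s:cmp}

The proof in~\cite{HarHla} has three stages. It first replaces singularity by nontrivial solvability of $|Ax|\leq\delta\Delta|x|$. It then alternately deletes entries of $\Delta$ and shrinks a subspace $\mathcal P=\{x\mid A_{i*}x=0,\ i\in I\}$, where $I$ collects the zero rows of the current $\Delta$. Finally, if the process stops before $I$ contains all rows, an analysis of linear dependencies shows that some vector of $\mathcal P$ avoids a finite family of hyperplanes. The proof of Theorem~\ref{thm:fin} needs none of these stages, because the null vector is given by a formula. In particular, it makes no choice in general position. The equivalence between acyclicity of $G$ and nonsingularity of all $A-E$ therefore holds, with the same proof, over any field, including finite ones.

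The digraph also explains the procedure of~\cite{HarHla}. The space $\mathcal P$ is spanned by the columns $B_{*k}$ with $k\notin I$. An entry $\Delta_{ij}$ is deleted when $x_j$ vanishes on $\mathcal P$, that is, when $B_{jk}=0$ for all $k\notin I$. So $i$ joins $I$ once all arcs leaving $i$ end in $I$. The procedure thus removes sinks from $G$ one after another, and its correctness follows from Theorem~\ref{thm:fin}.

The other known route is to quote~\eqref{eq:rump}, which leaves the difficult implication inside the upper bound. In~\cite{Rum99}, that bound rests on the theory of the sign-real spectral radius and on estimates by cycle products. In~\cite{Zha}, it uses a Perron vector, Ball's plank theorem and a max--min formula for the sign-real spectral radius. These works give quantitative information that our proof does not, but none of these tools is needed for finiteness. The comparison does not cover the details of Rump's first treatment~\cite{Rum97}, whose text we have not been able to consult.

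\section{Conclusion}

Deciding whether the regularity radius is infinite takes one matrix inversion and one search for a cycle. Correctness rests on a triangular factor when there is no cycle, and on an explicit null vector when there is one. Outside results enter only in the running time, through Gaussian elimination and depth-first search. The same argument yields the sharp bound on the number of nonzero weights for an infinite radius, and a sparsest singular perturbation for a finite one.

\end{document}
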